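# Classifying the RBMs in Which Contrastive Divergence Learning Has the Maximum Likelihood Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines (RBMs) are usually trained by contrastive divergence (CD) learning in place of maximum likelihood (ML) learning. Karakida, Okada and Amari showed that in the Gaussian-Gaussian RBM this replacement does not move the equilibrium points. In this paper, we determine all RBMs that have this property for every input distribution. We allow each unit to follow its own one-parameter exponential family, learn both weights and biases, and assume at least two visible units. We find exactly three cases: all units are Gaussian, the hidden layer is a single binary unit, or the model has full dimension on a finite visible space. In every other RBM, the property fails at almost every parameter, and it fails between any two lengths of the Gibbs chain. When the Fisher information is nonsingular, the stable solutions of CD₁, CD₂, … and ML learning are then pairwise different for suitable inputs near the model. For the binary RBM with $N$ visible and $M$ hidden units, the property holds if and only if $M=1$ or $(M+1)(N+1)\ge 2^N$.

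## 1 Introduction

ML learning of an RBM needs expectations under the model distribution, which are expensive to compute. CD$_n$ learning replaces them with expectations after $n$ steps of Gibbs sampling started at the data [1]. The replacement changes the learning rule, and it may therefore change what is learned.

Previous studies point in two directions. On the one hand, there are small models in which the equilibrium points of CD and ML learning differ [2, 3]. On the other hand, Karakida, Okada and Amari [4, 5], using the learning rule computed in [6], solved the equilibrium equations of the Gaussian-Gaussian RBM. They found the same solutions for ML and for every CD$_n$. This is surprising, because the two rules are different and the input distribution need not be close to the model. They also found a common solution in the Gaussian-Bernoulli RBM for special inputs, and proposed studying other types of units.

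Their result raises a converse question. Which RBMs have the same equilibrium points under CD and ML learning *whatever the input distribution is*? One might expect several families. For example, many Gibbs samplers built from classical exponential families have polynomial eigenfunctions, as the Gaussian one does [7].

In this study, we answer the question for arbitrary scalar units, which may be discrete or continuous and may differ within a layer. First, we express the coincidence as the invariance of a finite-dimensional function space under Gibbs sampling. Next, we classify the RBMs with this invariance, which is our main result (Theorem 2). Apart from two cases in which the invariance holds for reasons of dimension, the Gaussian-Gaussian RBM is the only one. The classification also has a zero-one form: the coincidence holds either at almost every parameter or at almost none. Finally, we show that its failure separates stable solutions, and we apply the results to the two standard RBMs with binary hidden units.

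## 2 Model

### 2.1 RBM with general units

We consider the exponential family harmonium [8] with $N\ge2$ visible and $M\ge1$ hidden units. The units are specified by probability measures $\mu_j$ and $\nu_i$ on $\mathbb R$, none of which is a point mass. Their cumulant generating functions

$$\varphi_j(y)=\log\int e^{yv}\mu_j(dv),\qquad \psi_i(x)=\log\int e^{xh}\nu_i(dh)$$

are assumed finite near $0$. Let $\mathcal I_j$ and $\mathcal J_i$ be the interiors of their domains. With $\mu=\prod_j\mu_j$ and $\nu=\prod_i\nu_i$, the model is

$$q_\theta(dh,dv)=Z(\theta)^{-1}\exp\left(h^TWv+b\cdot v+c\cdot h\right)\nu(dh)\mu(dv). \tag{1}$$

The parameter $\theta=(W,b,c)$ ranges over the interior $\Theta$ of $\{Z<\infty\}$. This set is convex, and we assume that it is nonempty. We write $w_i$ for the $i$-th row of $W$.

Bernoulli, binomial, Poisson, gamma, Gaussian and truncated Gaussian units are all of this form. A unit is called *Gaussian* if its measure is a normal distribution. An affine change of the values of a unit only reparametrizes the model linearly, and we make such changes freely.

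Let $X_j$ be the support of $\mu_j$, with its minimum or maximum removed if that point is not an atom. Define $H_i$ from $\nu_i$ in the same way, and put $X=\prod_jX_j$ and $H=\prod_iH_i$. For $\theta\in\Theta$,

$$w_i\cdot v+c_i\in\mathcal J_i\quad(v\in X),\qquad (W^Th+b)_j\in\mathcal I_j\quad(h\in H).$$

Indeed, $Z$ stays finite when a bias is shifted slightly. By Fubini's theorem the inclusions hold almost everywhere with a uniform margin, and hence on the supports.

We define the conditional expectations and the Gibbs operator by

$$Tg(v)=\mathbb E[g(h)\mid v],\qquad T^*f(h)=\mathbb E[f(v)\mid h],\qquad K=TT^*.$$

If $g$ is $q_\theta$-integrable, then $Tg$ converges absolutely and is continuous at every point of $X$. To see this, use densities with respect to $\mu$ and $\nu$. We have $q(h|v)/q(h)=q(v|h)/q(v)$, where $q(v)$ is positive and continuous, and

$$q(v|h)\le\prod_j\frac1{\min\{\mu_j(-\infty,v_j],\ \mu_j[v_j,\infty)\}}.$$

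The right side is locally bounded on $X$, so dominated convergence applies.

On $L^2(q_\theta)$, the operator $K$ is self-adjoint with spectrum in $[0,1]$. If $Kf=f$, then $f(v)=T^*f(h)$ almost surely. Since $q_\theta$ is equivalent to a product measure, $f$ is constant. Thus $I-K^n$ is injective on functions of mean zero.

### 2.2 Learning rules

Let $A(v,h)=(hv^T,v,h)$ be the sufficient statistic, and let $\langle\cdot\rangle_p$ be the average over an input distribution $p$ on $X$.

**ML learning rule.** With the score $s(v)=\mathbb E[A\mid v]-\mathbb E[A]$, the rule is

$$d\theta/dt=\langle s\rangle_p. \tag{2}$$

**CD$_n$ learning rule.** Subtracting the average of $A$ after $n$ Gibbs steps from its average at the data gives

$$d\theta/dt=\langle s_n\rangle_p,\qquad s_n=(I-K^n)s. \tag{3}$$

We regard ML learning as the rule $n=\infty$, with $s_\infty=s$ and $K^\infty=0$ on functions of mean zero.

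Write $m_i(v)=\mathbb E[h_i\mid v]=\psi_i'(w_i\cdot v+c_i)$. The constants and the components of $s$ span the *score space*

$$S_\theta=\operatorname{span}\{1,\ v_j,\ m_i,\ v_jm_i\},\qquad \dim S_\theta\le D:=(M+1)(N+1). \tag{4}$$

Note that $S_\theta$ does not depend on $b$, whereas $K$ does.

## 3 Coincidence of CD and ML Solutions

### 3.1 Condition for coincidence

We call $\theta$ *exact* if $KS_\theta\subset S_\theta$. The name is justified as follows.

**Theorem 1.** *If $\theta$ is exact, then for every input distribution under which $s$ is integrable, $\theta$ is an equilibrium point of all the rules $n=1,2,\dots,\infty$ or of none. If $\theta$ is not exact, then for any two different $n,n'\in\{1,2,\dots,\infty\}$ there is a finitely supported input distribution for which $\theta$ is an equilibrium point of rule $n$ but not of rule $n'$.*

*Proof.* Let $V_n$ be the span of the components of $s_n$. Then $\theta$ is an equilibrium point of rule $n$ if and only if $p$ annihilates $V_n$. Since $V_n=(I-K^n)V_\infty$, all the $V_n$ have the same dimension. If $\theta$ is exact, they all equal $V_\infty$, which proves the first statement.

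Conversely, suppose that $V_n=V_{n'}$ for some $n<n'$. The function $F(x)=(1-x^n)/(1-x^{n'})$, with $x^\infty=0$, extends continuously to $[0,1]$ and is strictly decreasing. Because $V_n=F(K)V_{n'}$, the space $V_{n'}$ is invariant under $F(K)$, and hence under $K=F^{-1}(F(K))$. Therefore

$$(I-K^{n'})V_{n'}=V_{n'}=(I-K^{n'})V_\infty .$$

Injectivity gives $V_\infty=V_{n'}$, so $\theta$ is exact.

Now let $\theta$ be inexact and $n\ne n'$. By the above, there is $f\in V_{n'}\setminus V_n$. Let $f_1,\dots,f_k$ be a basis of $V_n$. No nonzero combination of $f_1,\dots,f_k,f$ is nonnegative on $X$, because these functions are continuous, linearly independent and of mean zero. Hence the origin is interior to the convex hull of the range of $(f_1,\dots,f_k,f)$. Some point $(0,\dots,0,\delta)$ with $\delta\neq0$ is therefore a finite convex combination of points of the range. Its weights define $p$. □

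We denote the set of exact parameters by $\mathcal E$. It is a Borel set, since exactness is a rank condition on values at a countable dense subset of $X$.

### 3.2 Classification

We call an RBM *saturated* if $X$ is finite and $S_\theta=\mathbb R^X$ for some $\theta$. Equivalently, its visible distributions form a set of full dimension $|X|-1$.

**Theorem 2.** *Almost every $\theta\in\Theta$ is exact in each of the following cases:*

1. *all visible and hidden units are Gaussian;*
2. *the hidden layer is a single two-valued unit;*
3. *the RBM is saturated.*

*In cases 1 and 2, every $\theta$ is exact. For every other RBM, $\mathcal E$ has Lebesgue measure zero.*

*Proof.* In case 1, each $f\in S_\theta$ is a polynomial of degree at most two. Then $T^*f$ is such a polynomial in $h$, and $Kf$ is such a polynomial in $m_1,\dots,m_M$. The $m_i$ are affine in $v$, so $Kf\in S_\theta$. In case 2, every function of $h$ is affine, so the range of $K$ lies in $\operatorname{span}\{1,m_1\}$. In case 3, a maximal minor of the generators in (4) is a nonzero analytic function on $\Theta$. Hence $S_\theta=\mathbb R^X$ almost everywhere.

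Outside case 2, we have $|H|\ge3$. If $X$ is finite, the last statement is Theorem 2.3 below. If all visible units are Gaussian, it is Theorem 2.2. Otherwise, since $N\ge2$, there are two different visible units of which one is non-Gaussian and the other takes infinitely many values. This is the situation of Theorem 2.1. □

We use Marcinkiewicz's theorem [9]: a distribution whose cumulant generating function is a polynomial is normal or a point mass. Thus the activation function $\varphi_j'$ or $\psi_i'$ of a non-Gaussian unit is not a polynomial. We also need two lemmas. The first is the standard argument behind universal approximation by non-polynomial activations [10].

**Lemma 1.** *Let $\chi$ be real analytic and non-polynomial on an open interval, and let $y_1,\dots,y_k$ be distinct numbers. For $\omega=(\varepsilon,\beta)$, put $\chi_\omega=(\chi(\beta+\varepsilon y_l))_{l\le k}$ wherever this is defined. For every nonzero $\rho\in\mathbb R^k$, we have $\rho\cdot\chi_\omega\ne0$ for almost every $\omega$. Consequently, $\chi_{\omega_1},\dots,\chi_{\omega_k}$ are linearly independent for almost every $(\omega_1,\dots,\omega_k)$.*

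*Proof.* The function $\rho\cdot\chi_\omega$ is analytic on a convex open set. Its $r$-th derivative in $\varepsilon$ at $\varepsilon=0$ is $\chi^{(r)}(\beta)\sum_l\rho_ly_l^r$. The sum is nonzero for some $r<k$, so the function is not identically zero. The second statement follows by choosing the $\omega_r$ one at a time and applying Fubini's theorem. □

**Lemma 2.** *Let $H$ be finite. Suppose that $X$ contains infinitely many multiples of a vector $v^0$, and that $h\mapsto u\cdot h$ is injective on $H$, where $u=Wv^0$. Then $Tg\in S_\theta$ implies that $g$ is affine on $H$.*

*Proof.* Restrict to $v=tv^0$ and multiply by the normalizing factor of $q(h|v)$. The condition $Tg\in S_\theta$ gives affine functions $\lambda_0,\lambda_1$ such that

$$\sum_{h\in H}\{g(h)-\lambda_0(h)-t\lambda_1(h)\}\,\nu(h)e^{c\cdot h}e^{t\,u\cdot h}=0$$

for infinitely many $t$. A nonzero exponential polynomial with real exponents has finitely many real zeros. Hence $g=\lambda_0$. □

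If $3\le|H|<\infty$, then $|H|>M+1$. There is then a nonzero $\rho\in\mathbb R^H$ that annihilates all affine functions.

### 3.3 Non-Gaussian visible units

**Theorem 2.1.** *Assume that $|H|\ge3$, that visible unit 1 is not Gaussian, and that $X_2$ is infinite. Then $\mathcal E$ has measure zero.*

The idea is to restrict to inputs with $v_1=0$. There the score space does not depend on the parameters of unit 1, but $Kv_1$ does.

*Proof.* Translate the units so that $0\in X$. Write the first column of $W$ as $\varepsilon a$, where $\varepsilon>0$ and $\|a\|=1$. Put $\beta=b_1$ and $\omega=(\varepsilon,\beta)$. Let $u$ be the second column, and let $\theta'$ collect all parameters other than $a$ and $\omega$. Then

$$T^*v_1(h)=g_\omega(h):=\varphi_1'(\beta+\varepsilon\,a\cdot h).$$

Suppose that $\mathcal E$ has positive measure. Fix $a$ for which the section of $\mathcal E$ in $(\omega,\theta')$ has positive measure. We may choose $a$ with nonzero entries and, if $H$ is finite, with $a\cdot h$ injective on $H$.

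*Finite $H$.* Lemma 2 applies for almost every $u$. It gives $\sum_h\rho(h)g_\omega(h)=0$ for a set of $\omega$ of positive measure, contradicting Lemma 1.

*Infinite $H$.* Put $k=2M+3$. Choose distinct values $y_1,\dots,y_k$ of $a\cdot h$ on $H$ and distinct $t_1,\dots,t_k\in X_2$. The set

$$\{(\theta',\omega_1,\dots,\omega_k):\ (a,\omega_r,\theta')\in\mathcal E\text{ for all }r\}$$

has positive measure, because its measure is the integral over $\theta'$ of the $k$-th power of the measure of a section. By Lemma 1, we can fix $\omega_1,\dots,\omega_k$ so that the corresponding set of $\theta'$ has positive measure and

$$\det\left[\varphi_1'(\beta_r+\varepsilon_ry_l)\right]_{r,l}\ne0. \tag{5}$$

Define $L_r(x)=\int g_{\omega_r}(h)e^{x\cdot h}\nu(dh)$. These integrals all converge absolutely on a convex set, and they are analytic in its interior $\Omega$.

At $v=(0,t,0,\dots,0)$, the value of $Tg_{\omega_r}$ is $L_r(c+tu)$ times a positive factor independent of $r$. On these points, $S_\theta$ restricts to

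$$\operatorname{span}\{1,\ t,\ \psi_i'(c_i+tu_i),\ t\psi_i'(c_i+tu_i)\}. \tag{6}$$

This space is independent of $r$ and has dimension less than $k$. Exactness therefore gives

$$\det\left[L_r(c+t_lu)\right]_{r,l}=0 \tag{7}$$

on a set of $(c,u)$ of positive measure.

The boundary of a convex set is null, so we may assume that all $c+t_lu$ lie in $\Omega$. By analyticity, (7) then holds on the whole convex open set $\{(c,u):c+t_lu\in\Omega\text{ for all }l\}$, which contains $\Omega\times\{0\}$.

Put $u=\delta a$ in (7). The coefficient of $\delta^{k(k-1)/2}$ is a nonzero multiple of the Wronskian at $t=0$ of the functions $t\mapsto L_r(c+ta)$. Since $c\in\Omega$ is arbitrary, this Wronskian vanishes for all small $t$. The functions are analytic, so for a fixed $c$ there is $\kappa\ne0$ such that

$$\int\Big\{\sum_r\kappa_r\varphi_1'(\beta_r+\varepsilon_r\,a\cdot h)\Big\}e^{t\,a\cdot h}e^{c\cdot h}\nu(dh)=0$$

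for all small $t$. The expression in braces is a continuous function of $a\cdot h$. By uniqueness of the Laplace transform, it vanishes on $H$. This contradicts (5). □

### 3.4 Gaussian visible units

**Theorem 2.2.** *Assume that $|H|\ge3$, that all visible units are Gaussian, and that hidden unit 1 is not. Then $\mathcal E$ has measure zero.*

*Proof.* We may take every $\mu_j$ to be standard normal, so that

$$Z=\int\exp\left(c\cdot h+\|W^Th+b\|^2/2\right)\nu(dh).$$

This is finite for some $\theta$ with $w_1\ne0$. By Fubini's theorem, $\int e^{\alpha h^2}\nu_1(dh)<\infty$ for some $\alpha>0$. Hence the convex function $\psi_1$ grows at most quadratically on $\mathbb R$, and $\psi_1'$ grows at most linearly.

Write $W=\varepsilon U$ with $\varepsilon>0$ and $\|U\|=1$. Let $U_1$ be the first row of $U$, regarded as a vector, and put $u=UU_1$ and $\sigma^2=\|U_1\|^2$.

Suppose that $\mathcal E$ has positive measure. Fix $(U,c)$ for which the section in $(\varepsilon,b)$ has positive measure. The entries of $u$ are linearly independent quadratic forms in $U$. We may therefore assume that they are nonzero and, if $H$ is finite, that $u\cdot h$ is injective.

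Given $h$, the vector $v$ is normal with mean $W^Th+b$ and identity covariance. Thus

$$T^*m_1(h)=\chi_\varepsilon(\beta+\varepsilon^2u\cdot h),\qquad \beta=c_1+\varepsilon\,U_1\cdot b,$$

where $\chi_\varepsilon$ is the convolution of $\psi_1'$ with the centered normal density of variance $\varepsilon^2\sigma^2$. This is an entire function.

We claim that there are distinct numbers $y_l$ and a nonzero vector $\rho$, independent of $(\varepsilon,b)$, such that exactness implies

$$\sum_l\rho_l\,\chi_\varepsilon(\beta+\varepsilon^2y_l)=0. \tag{8}$$

For finite $H$, this follows from Lemma 2. For infinite $H$, restrict to the line $v=tU_1/\varepsilon$, on which $Wv+c=c+tu$. On this line, $q(h|v)$ does not depend on $(\varepsilon,b)$, and $S_\theta$ restricts to the fixed space (6). Moreover, $T$ followed by this restriction is injective on continuous functions of $u\cdot h$, by uniqueness of the Laplace transform. The functions $T^*m_1$ at exact parameters therefore span a space of dimension at most $2M+2$. Any $2M+3$ distinct values $y_l$ of $u\cdot h$ then admit a relation (8).

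For uncountably many $\varepsilon$, eq. (8) holds on a set of $\beta$ of positive measure, and hence for all $\beta$. Taking Fourier transforms of tempered distributions gives

$$\widehat{\psi_1'}(\xi)\,e^{-\varepsilon^2\sigma^2\xi^2/2}\sum_l\rho_le^{\mathrm i\varepsilon^2\xi y_l}=0.$$

For each $\xi\neq0$, the sum vanishes for only countably many $\varepsilon$. Therefore $\widehat{\psi_1'}$ is supported at the origin, and $\psi_1'$ is a polynomial. This contradicts Marcinkiewicz's theorem. □

### 3.5 Visible units with finitely many values

When $X$ is finite, $S_\theta$ may have codimension as small as one, so we need a sharp dimension count. For finite $H$, let $R_\theta=\operatorname{span}\{q(h|\cdot):h\in H\}$ be the range of $T$.

**Lemma 3.** *Let $X$ and $H$ be finite, with $|H|\ge3$. Then $\dim(S_\theta+R_\theta)\ge\min\{|X|,D+1\}$ for some $\theta$.*

We use the following theorem of Laface and Postinghel [11, Theorem 2.1]. Let $\mathcal P$ be the space of polynomials of degree at most $d_j=|X_j|-1$ in each variable $y_j$, so that $\dim\mathcal P=|X|$. Call a polynomial *singular* at a point if it vanishes there together with its gradient. Let $r_0$ be the number of independent conditions imposed on $\mathcal P$ by singularity at $M+1$ general points. Then $r_0=\min\{|X|,D\}$, with the following exceptions up to the order of the degrees, where $a\ge1$:

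| $(d_1,\dots,d_N)$ | $M+1$ | $r_0$ |
|---|---|---|
| $(2,2a)$ or $(1,1,2a)$ | $2a+1$ | $\dim\mathcal P-1$ |
| $(2,2,2)$ | $7$ | $\dim\mathcal P-1$ |
| $(1,1,1,1)$ | $3$ | $14$ |

*Proof of Lemma 3.* **Step 1: reduction to polynomials.** Normalize each $H_i$ so that its two smallest values are $0$ and $1$. Multiply all functions of $v$ by the normalizing factor of $q(h|v)$, and identify a linear form $\eta$ on $\mathbb R^X$ with $P(y)=\sum_v\eta(v)e^{y\cdot v}$. Then $\dim(S_\theta+R_\theta)$ is the rank of the linear conditions

$$P(W^Th)=0\quad(h\in H),\qquad \sum_h\lambda(h)\nu(h)e^{c\cdot h}\,\nabla P(W^Th)=0\quad(\lambda\text{ affine}). \tag{9}$$

Replacing $W$ by $\delta W$ amounts to imposing (9) on the span of the functions $e^{\delta y\cdot v}$. Rescaled divided differences over each $X_j$ give a basis of this span that converges, with derivatives, to the monomial basis of $\mathcal P$ as $\delta\to0$. Rank is lower semicontinuous. It therefore suffices to bound from below the rank on $\mathcal P$ of (9), or of a limit of such conditions.

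Let all $c_i\to-\infty$, taking $\lambda=1$ and $\lambda=h_i$ and normalizing the weights. The limiting conditions are

$$P\text{ is singular at }0,w_1,\dots,w_M,\qquad P(W^Th)=0\quad(h\in H). \tag{10}$$

They include $P(y_*)=0$. Here $y_*=w_1+w_2$ if $M\ge2$, and $y_*=\kappa w_1$ if $M=1$, where $\kappa>1$ is a third value of the hidden unit.

**Step 2: the point $y_*$ adds a condition.** Suppose that $r_0<|X|$. The difficulty is that $y_*$ is determined by the other points. We remove this dependence by a projective change of each coordinate.

Since $\mathcal P$ is translation invariant, we can choose real points $0,z_1,\dots,z_M$ that impose $r_0$ conditions, with all coordinates of the $z_i$ nonzero. Let $Q\in\mathcal P$ be nonzero and singular at these points. For small $\pi\in\mathbb R^N$, define

$$\ell_\pi(z)_j=\frac{z_j}{1-\pi_jz_j},\qquad w_i=\ell_\pi(z_i).$$

The map $P\mapsto\prod_j(1-\pi_jz_j)^{d_j}P(\ell_\pi(z))$ is a linear automorphism of $\mathcal P$. It carries singularity at $0,w_1,\dots,w_M$ to singularity at $0,z_1,\dots,z_M$. It carries vanishing at $y_*$ to vanishing at $z_*(\pi)=\ell_\pi^{-1}(y_*)$, where

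$$z_*(\pi)_j=\begin{cases}z_{1j}+z_{2j}-2z_{1j}z_{2j}\,\pi_j+O(\pi_j^2)&(M\ge2),\\ \kappa z_{1j}+(\kappa-\kappa^2)z_{1j}^2\,\pi_j+O(\pi_j^2)&(M=1).\end{cases}$$

As $\pi$ varies, $z_*(\pi)$ covers an open set, so $Q(z_*(\pi))\ne0$ for some $\pi$. Thus (10) can be made to have rank at least $\min\{|X|,r_0+1\}$. This proves the lemma except in the last row of the table.

**Step 3: four binary visible units and $M=2$.** We must reach rank 16, that is, force $P=0$. Take $w_1=(\alpha_j)_j$ with $\alpha_j=j/5$, and $w_2=(1,1,1,1)$. The products

$$\prod_{j\in\Lambda}(1-\alpha_j)y_j\prod_{j\notin\Lambda}(y_j-\alpha_j),\qquad\Lambda\subset\{1,2,3,4\},$$

form a basis of $\mathcal P$. Singularity at $0$ removes the terms with $|\Lambda|\le1$, and singularity at $w_1$ removes those with $|\Lambda|\ge3$. What remains is

$$P(y)=Q(z(y))\prod_j(y_j-\alpha_j),\qquad z_j(y)=\frac{(1-\alpha_j)y_j}{y_j-\alpha_j},\qquad Q(z)=\sum_{j<k}Q_{jk}z_jz_k. \tag{11}$$

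We have $z(w_2)=(1,1,1,1)$. Singularity at $w_2$ imposes four independent conditions on the six coefficients. It leaves the span of

$$Q_1=(z_1-z_2)(z_3-z_4),\qquad Q_2=(z_1-z_3)(z_2-z_4).$$

Let $\Gamma=Q_1/Q_2$. At $y=w_1+w_2$, we have $z_j=1-\alpha_j^2$ and $\Gamma=7/32$.

Suppose first that a hidden unit, say the first, has a third value $\kappa$. At $y=\kappa w_1$, we have $z_j=(1-\alpha_j)\kappa/(\kappa-1)$ and $\Gamma=1/4$. The two values of $\Gamma$ differ, so (10) forces $P=0$.

Suppose now that both hidden units are binary. In (9), let only $c_2\to-\infty$, and take $\lambda=1-h_1,\ h_1,\ h_2$. The limiting conditions say that $P$ has the form (11) and that

$$P(w_2)=P(w_1+w_2)=0,\qquad \nabla P(w_2)+\gamma\nabla P(w_1+w_2)=0, \tag{12}$$

where $\gamma>0$ can be chosen freely through $c_1$.

Assume that (12) has a nonzero solution for every $\gamma>0$. Let $\partial$ be the derivative along the vector with entries $-(1-\alpha_j)/\alpha_j$. At $w_2$, this vector corresponds to the direction $(1,1,1,1)$ in $z$. Since $Q$ is homogeneous, Euler's identity and $P(w_2)=0$ give $\partial P(w_2)=0$. Hence (12) gives $\partial P(w_1+w_2)=0$.

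Normalize the solutions and take a limit point as $\gamma\to0$. We obtain a nonzero $P$ that is singular at $0,w_1,w_2$ and satisfies $P=\partial P=0$ at $w_1+w_2$. Its $Q$ is a multiple of $Q_2\,(\Gamma-7/32)$, so $\partial\Gamma=0$ at $w_1+w_2$. At that point, however, $\partial z_j=(1-\alpha_j)^2$, and therefore

$$\partial\log|z_j-z_k|=\frac{2}{\alpha_j+\alpha_k}-1,\qquad \partial\log\Gamma=10\left(\frac13+\frac17-\frac14-\frac16\right)=\frac{25}{42}\ne0.$$

This contradiction shows that the rank is 16 for some $\gamma$. □

**Theorem 2.3.** *Assume that $X$ is finite and $|H|\ge3$. If $\mathcal E$ has positive measure, then the RBM is saturated.*

*Proof.* Here $\Theta=\Xi\times\mathbb R^N$, where $\Xi$ is a convex open set of pairs $(W,c)$ containing the origin and $b$ is unrestricted. Let $d_{\max}=\max_\theta\dim S_\theta\le D$. Let $a$ be the first column of $W$, and define

$$G_\theta=\operatorname{span}\{T[(a\cdot h)^k]:k\ge0\}\subset\mathbb R^X.$$

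For a set of $(W,c)$ of positive measure, $Kv_1\in S_\theta$ holds for a set of $b_1$ of positive measure. Fix such a pair. Let $\eta$ annihilate $S_\theta$, and define the signed measure $\rho=\sum_v\eta(v)\,\mathrm{Law}(a\cdot h\mid v)$. For those $b_1$,

$$\int\varphi_1'(b_1+y)\,\rho(dy)=0. \tag{13}$$

If $X_1\subset[-L,L]$, then $\varphi_1'$ is holomorphic and bounded by $L/\cos1$ on the strip $|\operatorname{Im}y|<1/L$. The left side of (13) is thus analytic in $b_1$, and it vanishes on all of $\mathbb R$.

Differentiate (13) in $b_1$ and take Fourier transforms. Since $\varphi_1''$ is positive and integrable, its transform is nonzero near the origin. Hence $\hat\rho$ vanishes near the origin, and all moments of $\rho$ are zero. As $\eta$ was arbitrary, $G_\theta\subset S_\theta$.

The generators of $S_\theta+G_\theta$ are analytic on $\Xi$, and their minors of order $d_{\max}+1$ vanish on a set of positive measure. Therefore

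$$\dim(S_\theta+G_\theta)\le d_{\max}\quad\text{for all }\theta. \tag{14}$$

If $H$ is finite, then $G_\theta=R_\theta$ whenever $a\cdot h$ is injective on $H$. Such parameters are dense, so (14) and Lemma 3 give $\min\{|X|,D+1\}\le d_{\max}\le D$. Hence $d_{\max}=|X|$.

If $H$ is infinite, take $c=0$ and $W=ae^T$. Here $a$ has small nonzero entries, $e_1=1$, and $e\cdot v$ is injective on $X$. The laws of $y=a\cdot h$ given $v$ are then the tilts, by $\exp(y\,e\cdot v)$, of one law with infinite support.

Suppose that $\eta$ annihilates $G_\theta$. The corresponding $\rho$ has exponential moments and all its moments vanish, so $\rho=0$. Thus a sum $\sum_v\eta(v)C_v\exp(y\,e\cdot v)$ with $C_v>0$ has infinitely many real zeros, which forces $\eta=0$. Hence $G_\theta=\mathbb R^X$, and (14) gives $d_{\max}=|X|$. □

This completes the proof of Theorem 2.

### 3.6 Related work

Carreira-Perpiñán and Hinton [3] compared CD and ML learning in small binary machines and concluded that CD is biased in general. The viewpoint of Theorem 1, in which the parameter is fixed and the input varies, is theirs. Yuille [12] gave conditions for unbiasedness in terms of the transition kernel, and [13, 14] give further settings in which CD and ML agree. For estimators based on Stein operators, Nagai and Yano [15] characterize efficiency by the equality of two spans of score functions.

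Theorem 1 is a criterion of the same kind, and case 1 of Theorem 2 is essentially the result of [4, 5]. What is new is the converse in Theorem 2, which decides for every choice of units and layer sizes whether the criterion is met.

Other studies bound the bias of the CD update [16, 17], or prove convergence rates in exponential families when the data come from the model [18, 19]. They control the size of the error, whereas we determine when the equilibrium points do not move at all.

The comparison of an RBM with a secant variety, which underlies Step 1 of Lemma 3, follows Montúfar and Morton's computation of the dimension of binary RBMs [20]. The pencil spanned by $Q_1$ and $Q_2$ appears in [11].

## 4 Separation of Stable Solutions

Theorem 1 does not say whether the equilibrium points that differ are stable. We now show that stable ones differ. Note that $\dim S_\theta=D$ if and only if the Fisher information $\mathbb E[ss^T]$ is nonsingular.

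**Theorem 3.** *Assume that $\theta_0$ is not exact and that $\dim S_{\theta_0}=D$. There is a bounded function $\zeta(v)$ of mean zero with the following property. For the inputs $p_\varepsilon=(1+\varepsilon\zeta)q_{\theta_0}$, each rule $n\in\{1,2,\dots,\infty\}$ has, for small $\varepsilon$, an asymptotically stable equilibrium point*

$$\theta_n(\varepsilon)=\theta_0+\varepsilon\Delta_n+o(\varepsilon).$$

*It is the only equilibrium point of that rule near $\theta_0$, and the vectors $\Delta_1,\Delta_2,\dots,\Delta_\infty$ are pairwise different.*

*Proof.* We first justify differentiation. Consider a finite Gibbs path whose initial and transition parameters are within $\kappa$ of $\theta_0$. Its density relative to the stationary path at $\theta_0$ is a finite product of factors $e^{\delta\cdot A}$ with $\|\delta\|\le\kappa$, their conditional or unconditional expectations, and reciprocals of these.

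By Jensen's inequality, these factors and their first derivatives are bounded by constants times products of $e^{2\kappa\|A\|}$ and its conditional expectations. For small $\kappa$, Hölder's inequality gives an integrable bound, also after multiplication by $A$. Hence the right side of each rule is continuously differentiable in $(\theta,\varepsilon)$ near $(\theta_0,0)$, and we may differentiate under the expectation.

Differentiating the identity $\langle s_n\rangle_{q_\theta}=0$ shows that the Jacobian of rule $n$ at $(\theta_0,0)$ is $-B_n$, where

$$B_n=\mathbb E[s_ns^T]=\mathbb E\big[\{(I-K^n)s\}\,s^T\big].$$

This matrix is symmetric and positive definite. The implicit function theorem gives a locally unique equilibrium point, which is stable by continuity of the Jacobian, and

$$\Delta_n=\mathbb E[\zeta\,B_n^{-1}s_n].$$

For $n\ne n'$, the proof of Theorem 1 shows that $V_n\ne V_{n'}$, so $B_n^{-1}s_n\ne B_{n'}^{-1}s_{n'}$. The functions $\zeta$ with $\Delta_n=\Delta_{n'}$ therefore form a proper closed subspace of the Banach space of bounded functions of mean zero. By Baire's theorem, some $\zeta$ avoids all of these countably many subspaces. □

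Thus the CD and ML solutions differ at the same order as the deviation of the input from the model.

The calculation also has a statistical meaning. The estimating equation $\langle s_n\rangle_p=0$ has the sandwich covariance $C_n=B_n^{-1}\mathbb E[s_ns_n^T]B_n^{-1}$, and

$$C_n-B_\infty^{-1}=\operatorname{Cov}\left(B_n^{-1}s_n-B_\infty^{-1}s\right).$$

Hence, for finite $n$ and nonsingular Fisher information, $C_n$ equals the Cramér-Rao bound if and only if the parameter is exact.

## 5 Examples

### 5.1 Bernoulli-Bernoulli RBM

The binary RBM has dimension $\min\{2^N,D\}-1$ [20], so it is saturated if and only if $D\ge2^N$. Theorem 2 therefore gives a sharp threshold.

**Corollary.** *In the binary RBM, almost every parameter is exact if $M=1$ or $(M+1)(N+1)\ge2^N$. Otherwise, almost no parameter is exact.*

For example, with four visible units, the coincidence holds for one hidden unit, fails for two, and holds again for three or more.

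### 5.2 Gaussian-Bernoulli RBM

By Theorem 2, the Gaussian-Bernoulli RBM has the coincidence only for $M=1$. In this model, we can replace "almost every" with an explicit condition. We take standard normal visible measures and $H=\{0,1\}^M$.

**Theorem 4.** *Assume that $\operatorname{rank}W\ge2$ and that the $2^M$ vectors $W^Th$ are distinct. Then, for all $b$ and $c$, the parameter $\theta$ is not exact and $\dim S_\theta=D$.*

*Proof.* The functions $e^{h^TWv}$ and $v_je^{h^TWv}$ are linearly independent, which gives $\dim S_\theta=D$.

Suppose that $\theta$ is exact. Lemma 2, with a generic $v^0$, shows that $T^*f$ is affine for every $f\in S_\theta$. Choose $e$ with $w_1\cdot e=0$ and $We\ne0$, say $w_2\cdot e\ne0$. Given $h$, the variables $e\cdot v$ and $w_1\cdot v$ are independent. Hence

$$T^*[(e\cdot v)m_1]=\Big(e\cdot b+\sum_{i\ge2}(w_i\cdot e)h_i\Big)\,T^*m_1. \tag{15}$$

Since $w_1\ne0$, the affine function $T^*m_1$ is strictly increasing in $h_1$. The coefficient of $h_1h_2$ in (15) is therefore nonzero, which is a contradiction. □

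The same conclusion holds if the biases are frozen, as in [4]. The proof of Theorem 1 then applies to $\operatorname{span}\{1,v_jm_i\}$. For this space, $\lambda_0$ in Lemma 2 is constant, so invariance would make (15) constant in $h$. This is impossible, because the first factor is nonzero for some $(h_2,\dots,h_M)$ and the second is strictly increasing in $h_1$.

Theorem 4 covers every invertible $W$, including the unmixing matrix in Theorem 3 of [4]. The agreement of CD and ML learning found there thus depends on the assumptions made about the sources. At the same weights, other inputs give an ML equilibrium point that is not a CD$_n$ equilibrium point.

## 6 Conclusion and Future Work

In this paper, we classified the RBMs in which CD and ML learning have the same equilibrium points for all inputs. Apart from a single binary hidden unit and saturated finite models, this property characterizes the Gaussian-Gaussian RBM. In every other RBM, it fails at almost every parameter and for every length of the Gibbs chain. Where the Fisher information is nonsingular, the failure separates stable solutions at first order.

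Our classification assumes scalar units, at least two visible units, and learned biases. Frozen biases give a different score space, and symmetric units may then produce further cases. Units with several sufficient statistics, such as softmax units, also remain to be classified. Finally, the distance between $V_n$ and $V_\infty$ measures how far a parameter is from being exact. Bounding it in terms of the higher cumulants of the units would give a quantitative form of Theorem 2.
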